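# Deterministic and Randomized Limits of Proper Orthogonal Decomposition with Difference Quotients for the Heat Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Locke and Singler [arXiv:2106.10224] obtained pointwise in time error bounds for reduced order models of the heat equation by applying proper orthogonal decomposition (POD) to the first snapshot and the difference quotients. We determine how far this approach can be improved for the pointwise $H_0^1$ error of the backward Euler Galerkin model in $d$ space dimensions. Errors are measured in the worst case over meshes, time steps, and forced solutions in the unit ball of $H^m(0,T;H_0^1)$, for an integer $m\ge2$.

Every deterministic method that forms $r$ combinations of the snapshots from their correlation matrix in a fixed POD space has error at least $cr^{-m+1/2}$. With the POD space $H_0^1$, the method of Locke and Singler attains this rate for $d=1$, and attains it up to a factor $\sqrt{\log r}$ for $d\ge2$. Standard POD in the same space loses at least a factor $r^{1/(2m)}$ for all data-independent weights.

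Randomization breaks this barrier. At most $r$ combinations of the snapshots, with coefficients drawn in advance, give expected error $O(r^{-m})$ for $d\le2$, and no choice of subspace has a better worst-case rate. For $d\ge3$ they give $O(r^{-m+1/2-1/d})$, which is optimal among randomized methods based on the $H_0^1$ correlation matrix.

## 1 Introduction

POD extracts a small basis from snapshots of a solution, and Galerkin projection onto this basis gives a reduced order model (ROM). Which data should enter the POD has been discussed since Kunisch and Volkwein [12] added difference quotients (DQs) to the snapshots. Iliescu and Wang [8] proposed judging an error bound by comparing it with the sum of the neglected POD eigenvalues. Koc et al. [10] proved that pointwise bounds of this type hold with DQs and can fail without them. Locke and Singler [13] then showed that the first snapshot and the DQs suffice, so that $N$ snapshots require $N$ data vectors instead of $2N-1$. They left open how the size of the resulting ROM error compares with that of other approaches.

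Later work replaced the first snapshot by the mean [3] and used second DQs [9]. García-Archilla and Novo [4] showed that, for solutions in $H^m$ in time, standard POD comes increasingly close to an eigenvalue tail bound as $m$ grows. Bounds involving only the first neglected singular value appear in [11] and, for an elliptic problem, in [6].

These results compare each method with its own eigenvalues. Since the eigenvalues change with the data set, they do not say which method has the smaller error. We therefore ask: *Can any other way of building $r$ basis functions from the snapshot correlations give a smaller pointwise ROM error?*

We answer this for the pointwise $H_0^1$ error of the forced heat equation, in the worst case over discretizations and over the unit ball of $H^m(0,T;H_0^1)$, $m\ge2$. With the POD space $H_0^1$, the orders of convergence are as follows.

| Method | Worst-case ROM error |
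|---|---|
| Standard POD, best data-independent weights | $r^{-m+1/2+1/(2m)}$ |
| First snapshot and DQs [13] | $r^{-m+1/2}$, up to a factor $\sqrt{\log r}$ if $d\ge2$ |
| Best deterministic correlation method | $r^{-m+1/2}$ |
| Best randomized correlation method, $d\le2$ | $r^{-m}$ |
| Best randomized correlation method, $d\ge3$ | $r^{-m+1/2-1/d}$ |

For comparison, the eigenvalue tail bound of [13] gives $O(r^{-m+1})$ on this class. The deterministic lower bound covers all linear recombinations of the snapshots, weights computed from the correlations, and greedy selection by projection error. It holds for every fixed POD space, including $L^2$. Along the way we characterize the data sets that admit a pointwise $H_0^1$ eigenvalue tail bound, and show that the data set of [13] solves an extremal problem among them.

Several ideas come from earlier work. Our lower bounds exploit the possible $H^1$ instability of the $L^2$ projection, whose role in parabolic Galerkin methods was identified by Tantardini and Veeser [16]. The randomized upper bound uses the range finder estimate of Halko, Martinsson, and Tropp [5]. Randomization is used in model reduction mainly to reduce cost or allow parallel computation [1, 2, 15]; here it improves the convergence rate. Gains from randomization are also known for the approximation of Sobolev embeddings [7, 14], where the obstacle is limited information about a function. We are not aware of earlier minimax results for the Galerkin error over all correlation methods.

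Section 2 fixes the setting. Section 3 relates the ROM error to a Hölder norm of the projection error. Section 4 contains the lower bounds, and Section 5 contains the upper bounds and the random data set.

## 2 Proper Orthogonal Decomposition

Fix $T,\nu>0$, an integer $m\ge2$, and a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. All spaces are real. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm, and $|\cdot|$ for the Euclidean norm. Let $V=H_0^1(\Omega)$ with $(v,w)_V=(\nabla v,\nabla w)$.

A *POD space* is a Hilbert space $X$ in which $V$ is continuously embedded. **We take $X=V$ unless stated otherwise.** The $X$-orthogonal projection onto a subspace $W$ is $\Pi_W^X$, and $R_W=\Pi_W^V$ is the Ritz projection. Positive constants $c$ and $C$ depend only on $m,T,\nu,\Omega$, and $X$.

Let $V^h\subset V$ be finite element spaces, of dimension $D=D(h)$, such that $\operatorname{dist}_V(v,V^h)\to0$ as $h\to0$ for every $v\in V$. Let $\kappa_i$ and $\kappa_i^h$ be the eigenvalues of the Dirichlet Laplacian and of its Galerkin discretization, in increasing order. Weyl's law and the min-max principle give

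$$
c\,i^{2/d}\le\kappa_i\le C\,i^{2/d},\qquad \kappa_i^h\ge\kappa_i,\qquad \lim_{h\to0}\kappa_i^h=\kappa_i. \tag{2.1}
$$

### 2.1 The Reduced Order Model

For $N\ge2$, let $\Delta t=T/(N-1)$, $t_j=(j-1)\Delta t$, and $\partial u^j=(u^{j+1}-u^j)/\Delta t$. The snapshots $U=\{u^j\}_{j=1}^N\subset V^h$ satisfy

$$
(\partial u^j,v)+\nu(u^{j+1},v)_V=(f^{j+1},v)\qquad\forall v\in V^h.
$$

Every sequence in $V^h$ solves this equation for a suitable forcing. We write $U\in\mathcal U_m$ if $u^j=u(t_j)$ for some $u\in H^m(0,T;V^h)$ with

$$
\sum_{l=0}^m\int_0^T\|u^{(l)}(t)\|_V^2\,dt\le1.
$$

For a subspace $W\subset V^h$, the ROM solution $u_W^j\in W$ satisfies the same equation for all $v\in W$, with $u_W^1=R_Wu^1$. Its error $e^j=u^j-u_W^j$ obeys

$$
(\partial e^j,v)+\nu(e^{j+1},v)_V=0\qquad\forall v\in W. \tag{2.2}
$$

We study the pointwise error

$$
\mathcal E(U,W)=\max_{1\le j\le N}\|e^j\|_V.
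$$

Summing (2.2) in time gives

$$
|(e^k-e^j,v)|\le\nu(t_k-t_j)\,\mathcal E(U,W)\,\|v\|_V,\qquad j<k,\quad v\in W. \tag{2.3}
$$

### 2.2 POD Data Sets

A matrix $B\in\mathbb R^{M\times N}$ defines the data set $w^i=\sum_jB_{ij}u^j$, with the square roots of the weights absorbed into $B$. The POD eigenvalues $\lambda_1^B\ge\lambda_2^B\ge\cdots$ and the POD modes are the eigenpairs of $v\mapsto\sum_i(v,w^i)_Xw^i$. Let $W_r$ be the span of the first $r$ modes, omitting any with eigenvalue zero. Then

$$
\sum_i\|w^i-\Pi^X_{W_r}w^i\|_X^2=\sum_{i>r}\lambda_i^B. \tag{2.4}
$$

*Standard POD* uses the data $\sqrt{\gamma_j}\,u^j$ with weights $\gamma_j>0$. The approach of [13], which we call *DQ1*, uses

$$
u^1,\quad\sqrt{\Delta t}\,\partial u^1,\quad\dots,\quad\sqrt{\Delta t}\,\partial u^{N-1}.
$$

We denote its matrix by $B_1$. By [13, Section 4.2], it satisfies $\mathcal E(U,W_r)^2\le C\sum_{i>r}\lambda_i^{B_1}$.

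### 2.3 Correlation Methods

**Definition 1.** A *deterministic correlation method* in $X$ is any rule that, given $h,N,r$ and the matrix $G=((u^j,u^k)_X)_{j,k}$, returns coefficients $\alpha_{ji}$. Its reduced space is

$$
W=\operatorname{span}\Big\{\sum_{j=1}^N\alpha_{ji}u^j:\ 1\le i\le r\Big\}.
$$

A *randomized correlation method* may also depend measurably on a random variable whose law does not depend on $U$. The worst-case error of a method $\mathcal A$ is

$$
\operatorname{err}_r(\mathcal A)=\sup_{h,N}\ \sup_{U\in\mathcal U_m}\mathbb E\,\mathcal E(U,W).
$$

Every POD in Section 2.2 is a correlation method, because the coefficients of its modes are computed from the eigenvectors of $BGB^T$, with a fixed rule for ties. The matrix $B$ may itself depend on $G$ and $r$.

If $Q:V^h\to V^h$ is $X$-orthogonal, then $U$ and $QU$ have the same correlation matrix. Hence **a deterministic correlation method that returns $W$ for $U$ returns $QW$ for $QU$.**

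## 3 Pointwise ROM Errors

### 3.1 Error Estimates for a Given Subspace

The first lemma splits the error using a projection that depends on a parameter $s\ge0$. Define

$$
(v,w)_Y=\nu(v,w)_V+s(v,w).
$$

For $s=0$ we have $\Pi_W^Y=R_W$.

**Lemma 3.1.** *Assume $s=0$ or $u^1\in W$. Write $e^k=\eta^k-\phi^k$ with $\eta^k=u^k-\Pi_W^Yu^k$, and let*

$$
\Phi^k=\eta^k-s\sum_{j=1}^k\Delta t\,\eta^j.
$$

*There is an $L^2$-orthonormal basis $\{\psi_l\}$ of $W$ such that, for $k\ge2$,*

$$
\nu\|\phi^k\|_V^2\le\sum_l\max_{j<k}\frac{(\Phi^k-\Phi^j,\psi_l)^2}{t_k-t_j}. \tag{3.1}
$$

*Also,*

$$
\nu\|\phi^k\|_V^2\le\frac{\|\Phi^k-\Phi^1\|^2}{t_k}+2\sum_{j=2}^{k-1}\Delta t\,\frac{\|\Phi^k-\Phi^j\|^2}{(t_k-t_j)^2}. \tag{3.2}
$$

*In particular, if $\|\Phi^k-\Phi^j\|\le A\min\{t_k-t_j,\delta\}$ for all $j<k$, then*

$$
\nu\|\phi^k\|_V^2\le5A^2\delta. \tag{3.3}
$$

*Proof.* The assumption gives $\phi^1=0$. For $v\in W$ we have $\nu(\eta^j,v)_V=-s(\eta^j,v)$, so (2.2) becomes

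$$
(\partial\phi^j,v)+\nu(\phi^{j+1},v)_V=(\partial\Phi^j,v).
$$

Choose the basis so that $\nu(\psi_l,v)_V=\mu_l(\psi_l,v)$ for $v\in W$. Then $\nu\|\phi^k\|_V^2=\sum_l\mu_l(\phi^k,\psi_l)^2$.

Fix $l$ and put $\mu=\mu_l$, $y^j=(\phi^j,\psi_l)$, $g^j=(\Phi^j,\psi_l)$, and $\rho=(1+\mu\Delta t)^{-1}$. Solving $y^{j+1}=\rho(y^j+g^{j+1}-g^j)$ and summing by parts gives

$$
y^k=\sum_{j<k}\rho^{k-j}(g^{j+1}-g^j)=\sum_{j<k}\pi_j(g^k-g^j),
$$

where $\pi_1=\rho^{k-1}$ and $\pi_j=\mu\Delta t\,\rho^{k-j+1}$ for $2\le j<k$. These weights are positive and sum to $\rho\le1$. Therefore

$$
\mu(y^k)^2\le\sum_{j<k}\mu\pi_j(g^k-g^j)^2.
$$

The same summation by parts, applied to the sequence $t_j$, gives $\sum_{j<k}\mu\pi_j(t_k-t_j)=1-\rho^{k-1}\le1$. Summing over $l$ proves (3.1).

For $x\ge0$ we have $(1+x)^n\ge nx$ and $(1+x)^{n+1}\ge n^2x^2/2$. Hence $\mu\pi_1\le1/t_k$ and $\mu\pi_j\le2\Delta t/(t_k-t_j)^2$ for $j\ge2$. These bounds do not depend on $l$, so Bessel's inequality gives (3.2).

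Under the last hypothesis, the first term in (3.2) is at most $A^2\delta$. The second is at most $2A^2\int_0^\infty\min\{1,\delta^2/t^2\}\,dt=4A^2\delta$. ∎

The next lemma is the key to the deterministic lower bounds. It shows that an increment of the projection error over a time $\tau$ can be amplified by $\tau^{-1/2}$ without changing the correlation matrix.

**Lemma 3.2.** *Let $X$ be a POD space whose norm is equivalent to $\|\cdot\|_V$ on $V$. Fix $N$, and let $h$ be sufficiently small depending on $N$. For every $U\subset V^h$, every nonzero subspace $W\subset V^h$, and all $j<k$, there is an $X$-orthogonal map $Q$ of $V^h$ with*

$$
\mathcal E(QU,QW)\ge c\,\frac{\|(I-\Pi_W^X)(u^k-u^j)\|_X}{\sqrt{t_k-t_j}}.
$$

*Proof.* Define $S:V^h\to V^h$ by $(Sv,w)_X=(v,w)$. Let $a$ and $b$ be its largest and smallest eigenvalues, with $X$-orthonormal eigenvectors $x_a,x_b$. By (2.1) and norm equivalence, for small $h$ we have

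$$
c\le a\le C,\qquad b\le\frac{a}{4(N-1)}.
$$

Put $\tau=t_k-t_j$ and $p=a\tau/(2T)$, so that $2b\le p\le a/2$. Choose $\vartheta\in(0,\pi/2)$ with $a\sin^2\vartheta+b\cos^2\vartheta=p$, and set

$$
\psi=\sin\vartheta\,x_a+\cos\vartheta\,x_b,\qquad z=\cos\vartheta\,x_a-\sin\vartheta\,x_b.
$$

These vectors are $X$-orthonormal, and $S\psi=p\psi+qz$ with

$$
q=\sqrt{(a-p)(p-b)}\ge\tfrac12\sqrt{ap}\ge c\sqrt\tau.
$$

Let $y=(I-\Pi_W^X)(u^k-u^j)$, which we may assume is nonzero. Take an $X$-unit vector $w\in W$. Since $y$ is $X$-orthogonal to $W$, there is an $X$-orthogonal $Q$ with $Qw=\psi$ and $Qy=\|y\|_Xz$. Then $\psi\in QW$, and $z$ is $X$-orthogonal to $QW$.

Let $e$ and $\mathcal E$ refer to the pair $(QU,QW)$. The ROM solution lies in $QW$, so $(e^k-e^j,z)_X=\|y\|_X$. By (2.3),

$$
q\|y\|_X=(e^k-e^j,\psi)-p(e^k-e^j,\psi)_X\le C\tau\,\mathcal E.
$$

Dividing by $C\tau$ proves the result. ∎

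For a scalar or $V$-valued sequence $z$, define the discrete Hölder norm

$$
|z|_{1/2}=\max\Big\{\|z^1\|_V,\ \max_{j<k}\frac{\|z^k-z^j\|_V}{\sqrt{t_k-t_j}}\Big\},
$$

with absolute values in the scalar case.

**Theorem 3.3.** *Let $\eta^j=u^j-R_Wu^j$.*

1. *If $W\ne\{0\}$ and $h$ is sufficiently small depending on $N$, then $\mathcal E(QU,QW)\ge c|\eta|_{1/2}$ for some $V$-orthogonal map $Q$ of $V^h$.*
2. *If $d=1$, then $\mathcal E(QU,QW)\le C|\eta|_{1/2}$ for all $h$, all $W$, and all such $Q$.*

*Proof.* The first item follows from Lemma 3.2 and $e^1=\eta^1$.

For the second we may take $Q=I$, since $|\eta|_{1/2}$ is invariant under $Q$. Let $x_i$ be the $L^2$-orthonormal discrete Laplace eigenfunctions. For $y\in V^h$,

$$
(y,\psi_l)^2\le\|y\|_V^2\sum_i\frac{(\psi_l,x_i)^2}{\kappa_i^h}.
$$

Thus (3.1) with $s=0$ and Bessel's inequality give $\nu\|\phi^k\|_V^2\le|\eta|_{1/2}^2\sum_i1/\kappa_i$. The series converges for $d=1$. Finally, $\|\eta^k\|_V\le(1+\sqrt T)|\eta|_{1/2}$. ∎

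### 3.2 Data Sets with Pointwise Error Bounds

Let $B\in\mathbb R^{M\times N}$ have rank $N$, and define

$$
H_B=\max_{0\ne g\in\mathbb R^N}\frac{|g|_{1/2}}{|Bg|}.
$$

Let $C_B$ be the smallest constant such that $\mathcal E(U,W_r)\le C_B(\sum_{i>r}\lambda_i^B)^{1/2}$ for all $h$, all $U\subset V^h$, and all $r\ge1$. The Cauchy–Schwarz inequality gives $H_{B_1}\le1$, and constant sequences give equality.

**Corollary 3.4.** *In every dimension, $cH_B\le C_B\le CH_B$. If the snapshots are linearly independent, then*

$$
\prod_{i=1}^N\big(H_B^2\lambda_i^B\big)\ge\prod_{i=1}^N\lambda_i^{B_1},
$$

*with equality if and only if $H_B^2B^TB=B_1^TB_1$.*

*Proof.* Apply the definition of $H_B$ to each coordinate of $\eta$ in a $V$-orthonormal basis. With (2.4), this gives $\|\eta^k\|_V^2\le CH_B^2\sum_{i>r}\lambda_i^B$. Applying it to the sequences $(\eta^j,\psi_l)$ in (3.1) gives

$$
\nu\|\phi^k\|_V^2\le H_B^2\sum_i\|w^i-R_{W_r}w^i\|^2\le CH_B^2\sum_{i>r}\lambda_i^B.
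$$

Hence $C_B\le CH_B$.

Conversely, choose $g$ with $|Bg|=1$ and $|g|_{1/2}=H_B$. Choose $g_0$ with $Bg_0\perp Bg$ and $|Bg_0|=2$. Let $u^j=g_0^jv_0+g^jv_1$, where $v_0,v_1\in V^h$ are $V$-orthonormal. The nonzero POD eigenvalues are $4$ and $1$, the space $W_1$ is spanned by $v_0$, and $|\eta|_{1/2}=H_B$. The rotated data $QU$ have the same eigenvalues and the reduced space $QW_1$. Theorem 3.3 therefore gives $C_B\ge cH_B$.

For the product inequality, scale $B$ so that $H_B=1$. Each entry of $B_1g$ is bounded in absolute value by $|g|_{1/2}\le|Bg|$. Thus the positive definite matrix $B_1(B^TB)^{-1}B_1^T$ has diagonal entries at most one. By Hadamard's inequality its determinant is at most one, with equality exactly when it is the identity. Since $\prod_{i\le N}\lambda_i^B=\det(B^TB)\det G$, the result follows. ∎

A family of full rank data sets thus has the pointwise ROM bound of [13], uniformly in $N$, exactly when $H_B$ stays bounded. After normalization, the DQ1 weights minimize the product of the eigenvalues for every independent set of snapshots.

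## 4 Lower Bounds

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. For $0<\delta\le T$, the squared $H^m$ norm of any translate of $\chi(\cdot/\delta)$ is at most $C\delta^{1-2m}$.

Given $n\ge1$ and $N\ge2n+1$, put

$$
\tau=\Big\lfloor\frac{N-1}{2n}\Big\rfloor\Delta t\in\Big[\frac T{4n},\frac T{2n}\Big],\qquad g_i(t)=\chi(t/\tau-2i+1),\quad1\le i\le n.
$$

The functions $g_i$ have disjoint supports in $(0,T)$.

**Test Data.** Suppose the norms of $X$ and $V$ are equivalent on $V$. For $n=2r$ and $X$-orthonormal $v_0,\dots,v_n\in V^h$, let

$$
u(t)=c_0v_0+\varepsilon\sum_{i=1}^ng_i(t)v_i,\qquad\varepsilon=c_0n^{-m}. \tag{4.1}
$$

If the constant $c_0>0$ is small enough, the snapshots belong to $\mathcal U_m$ for every such choice of the $v_i$. We have $u^1=c_0v_0$. Between the grid times $(2i-2)\tau$ and $(2i-1)\tau$, the increment of $u$ is $\varepsilon v_i$.

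For any $X$-orthonormal $v_1,\dots,v_n$ and any $W$ with $\dim W\le r$, the numbers $\theta_i=\|(I-\Pi_W^X)v_i\|_X^2$ satisfy

$$
\frac1n\sum_{i=1}^n\theta_i\ge\frac{n-r}n=\frac12. \tag{4.2}
$$

In particular, for $X=V$, the data (4.1) satisfy

$$
\mathcal E(U,W)\ge\max_j\operatorname{dist}_V(u^j,W)\ge\frac{\varepsilon}{2\sqrt2}\ge cr^{-m} \tag{4.3}
$$

for *every* subspace $W$ of dimension at most $r$. This is the usual Kolmogorov width obstruction.

### 4.1 Deterministic Methods

**Theorem 4.1.** *Let $X$ be any fixed POD space. Every deterministic correlation method $\mathcal A$ in $X$ satisfies*

$$
\operatorname{err}_r(\mathcal A)\ge c\,r^{-m+1/2},\qquad r\ge1.
$$

*The bound is realized by some $U\in\mathcal U_m$ for each $N\ge4r+1$ and all sufficiently small $h$.*

*Proof.* First suppose the norms of $X$ and $V$ are equivalent on $V$. Let $W$ be the space returned for (4.1). If $W=\{0\}$, then $\mathcal E\ge\|u^1\|_V\ge c$. Otherwise choose $i$ with $\theta_i\ge1/2$. Lemma 3.2 gives a map $Q$ with

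$$
\mathcal E(QU,QW)\ge c\,\varepsilon\,\tau^{-1/2}\ge c\,r^{-m+1/2}.
$$

The data $QU$ again have the form (4.1), and the method returns $QW$ for them.

Now suppose the norms are not equivalent. Take an $X$-orthonormal and $V$-orthogonal basis $x_1,\dots,x_D$ of $V^h$, ordered so that $\omega_i=\|x_i\|_V^2$ increases. Let $n=2r$. As $h\to0$, the approximation property and the min-max principle show that $\omega_n$ stays bounded, while nonequivalence gives $\omega_D\to\infty$. Hence $\omega_D\ge n\omega_n$ for small $h$.

Let $E=\operatorname{span}\{x_1,\dots,x_{n-1},x_D\}$. Every $X$-orthonormal basis $v_1,\dots,v_n$ of $E$ has $\sum_i\|v_i\|_V^2\le2\omega_D$. For small $c_0$ and every such basis, the snapshots of

$$
u(t)=\varepsilon'\sum_{i=1}^ng_i(t)v_i,\qquad\varepsilon'=c_0n^{-m+1/2}\omega_D^{-1/2},
$$

therefore belong to $\mathcal U_m$. The method returns some $W\subset E$.

Choose $i$ with $\theta_i\ge1/2$, and an $X$-orthogonal map $Q$ that preserves $E$ and sends $(I-\Pi_W^X)v_i$ to $\sqrt{\theta_i}\,x_D$. Then $QW$ is orthogonal to $x_D$ in both inner products. The snapshot $\varepsilon'Qv_i$ has $x_D$-coefficient $\varepsilon'\sqrt{\theta_i}$. Consequently

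$$
\mathcal E(QU,QW)\ge\varepsilon'\sqrt{\theta_i\omega_D}\ge c\,r^{-m+1/2}.\qquad∎
$$

### 4.2 Standard POD

Standard POD can discard a shorter pulse, which Lemma 3.2 amplifies more strongly.

**Theorem 4.2.** *Let $\mathcal A$ be standard POD in $V$, with positive weights that may depend on $h,N,r$ but not on $U$. Then*

$$
\operatorname{err}_r(\mathcal A)\ge c\,r^{-m+1/2+1/(2m)}.
$$

*Proof.* Let $n=r+1$ and $\delta_0=c_1n^{-1-1/(2m)}$. Choose the constant $c_1$ so small that, for every $N\ge2n+1$,

$$
\delta_0\le\tau/6,\qquad4\delta_0^{2m}<\tau n^{-2m}.
$$

Take $N$ so large that some multiple $\delta$ of $\Delta t$ lies in $[\delta_0/2,\delta_0]$. Then take $h$ small enough for Lemma 3.2 and for $D\ge n$. This fixes the weights $\gamma_j$.

Let $J_i$ be the closed interval of length $\tau$ centered at $(2i-1)\tau$, on which $g_i=1$. Choose $i_*$ to minimize $\sum_{t_j\in J_i}\gamma_j$, and call the minimum $\Gamma>0$.

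The interval $J_{i_*}$ contains at least $\lfloor(\tau-\delta)/(2\delta)\rfloor\ge\tau/(4\delta)$ disjoint open intervals of length $2\delta$ with endpoints on the time grid. One of them has total weight at most $4\delta\Gamma/\tau$. Let $t_*$ be its center. For $V$-orthonormal $v_i$, set

$$
u(t)=c_0n^{-m}\sum_{i\ne i_*}g_i(t)v_i+c_0\delta^{m-1/2}\chi\Big(\frac{t-t_*}\delta\Big)v_{i_*}.
$$

For small $c_0$ the snapshots belong to $\mathcal U_m$, as do all their $V$-orthogonal images.

The time supports are disjoint, so the $v_i$ are POD modes. The $r$ eigenvalues with $i\ne i_*$ are at least $c_0^2n^{-2m}\Gamma$. The remaining eigenvalue is at most $4c_0^2\delta^{2m}\Gamma/\tau$, which is strictly smaller. Thus POD discards $v_{i_*}$.

The projection error has an increment of norm $c_0\delta^{m-1/2}$ between the grid times $t_*-\delta$ and $t_*$. Lemma 3.2 gives

$$
\operatorname{err}_r(\mathcal A)\ge c\,\delta^{m-1}\ge c\,r^{-(m-1)(1+1/(2m))},
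$$

which is the stated bound. ∎

### 4.3 Randomized Methods

The rotation in Lemma 3.2 depends on $W$, so that argument does not apply when $W$ is random. For $d\ge3$, a weaker amplification can be arranged before $W$ is known. We use the standard device of averaging over a finite family of inputs.

**Theorem 4.3.** *Every randomized correlation method $\mathcal A$ in $V$ satisfies*

$$
\operatorname{err}_r(\mathcal A)\ge c\,r^{-m}\max\{1,r^{1/2-1/d}\}.
$$

*Proof.* By (4.3) we may assume $d\ge3$. Let $n=2r$ and $N\ge2n+1$, and put

$$
a=\frac1{2\kappa_{n+1}^h},\qquad p=\min\{a,1/n\},\qquad q=\tfrac12\sqrt{ap}.
$$

For small $h$, (2.1) gives $cn^{-2/d}\le a\le C$ and $q\ge cn^{-1/2-1/d}$. We may also assume $D\ge2n+2$ and $\kappa_{D-n}^h\ge2/p$.

*Step 1: the inputs.* Let $\mathbf b_0,\dots,\mathbf b_n$ be the standard basis of $\mathbb R^{n+1}$. For $1\le i\le n$ define

$$
S_i=aI+(p-a)\mathbf b_0\mathbf b_0^T+q(\mathbf b_0\mathbf b_i^T+\mathbf b_i\mathbf b_0^T).
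$$

Its eigenvalues lie in $[p/2,2a]$.

For $1\le l\le n+1$, consider the plane spanned by the discrete Laplace eigenfunctions with indices $l$ and $D+1-l$. These planes are mutually orthogonal in $V$ and in $L^2$. Each contains a $V$-unit vector with any prescribed squared $L^2$ norm in $[p/2,2a]$. Diagonalizing $S_i$, we therefore find $V$-orthonormal $v_0,\dots,v_n\in V^h$ whose $L^2$ Gram matrix is $S_i$.

Let $U_i$ be the data (4.1) built from these vectors. All the $U_i$ have the same correlation matrix in $V$.

*Step 2: one realization.* Fix the random variable of the method. In the coordinates given by $v_0,\dots,v_n$, it returns the same subspace $W\subset\mathbb R^{n+1}$ for every $U_i$. Let $P$ be the orthogonal projection onto $W$, and let $\mathcal E_i$ be the ROM error for $U_i$. Put

$$
\theta_i=|(I-P)\mathbf b_i|^2,\qquad\zeta=(P-I)\mathbf b_0.
$$

Since $u^1=c_0v_0$, we have $c_0|\zeta|\le\mathcal E_i$.

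We test the error equation with $w=P\mathbf b_0-(q/a)P\mathbf b_i\in W$, which has $|w|\le2$. Writing $\zeta_i=\mathbf b_i^T\zeta$, we compute

$$
\begin{aligned}
S_iP\mathbf b_0&=p\mathbf b_0+q\mathbf b_i+S_i\zeta,\\
S_iP\mathbf b_i&=aP\mathbf b_i+(p-a)\zeta_i\mathbf b_0+q(1-\theta_i)\mathbf b_0+q\zeta_i\mathbf b_i.
\end{aligned}
$$

Since $q^2/a=p/4$, $p\le a$, and $q\le a/2$, it follows that

$$
|S_iw-q(I-P)\mathbf b_i|\le2p+3a|\zeta|\le C(n^{-1}+\mathcal E_i).
$$

Let $y$ be the coordinate vector of the increment of the ROM error from time $(2i-2)\tau$ to time $(2i-1)\tau$. Then $|y|\le2\mathcal E_i$. Also $y\in\varepsilon\mathbf b_i+W$, so $y^T(I-P)\mathbf b_i=\varepsilon\theta_i$. By (2.3), $|y^TS_iw|\le2\nu\tau\mathcal E_i$. Combining these facts gives

$$
q\varepsilon\theta_i\le C\mathcal E_i(n^{-1}+\mathcal E_i).
$$

If $\mathcal E_i\le1/n$, this yields

$$
\mathcal E_i\ge c\,n^{-m+1/2-1/d}\,\theta_i.
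$$

If $\mathcal E_i>1/n$, the same inequality holds because $m\ge2$ and $\theta_i\le1$.

*Step 3: averaging.* Average over $i$ using (4.2), and then take expectations. At least one of the fixed inputs $U_i$ has $\mathbb E\,\mathcal E_i\ge cn^{-m+1/2-1/d}$. ∎

*Remark 4.4.* The proofs of Theorems 4.1–4.3 use only (2.3) and the fact that $u_W^j\in W$. They therefore hold for every choice of ROM initial value in $W$, including the choice $\Pi_W^Xu^1$ made in [13].

## 5 Upper Bounds

Let $K_0,K_1,K_2$ be the operators from Euclidean space to $V^h$ whose columns are, respectively,

$$
\{\sqrt{\Delta t}\,u^j\}_{j=1}^N,\qquad\{u^1\}\cup\{\sqrt{\Delta t}\,\partial u^j\}_{j=1}^{N-1},\qquad\{\sqrt{\Delta t}\,\partial^2u^j\}_{j=1}^{N-2}.
$$

**Lemma 5.1.** *Let $U\in\mathcal U_m$, $s\ge0$, and $l\in\{0,1,2\}$. The singular values $\sigma_i$ of $K_l$, with the norm $\|\cdot\|_Y$ on $V^h$, satisfy*

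$$
\sigma_{n+1}^2+\frac1n\sum_{i>n}\sigma_i^2\le C(1+sn^{-2/d})\,n^{2l-2m-1},\qquad n\ge1.
$$

*Proof.* We show that, for all $n\ge0$,

$$
\sum_{i>n}\sigma_i^2\le C\big(1+s(n+1)^{-2/d}\big)(n+1)^{2l-2m}. \tag{5.1}
$$

The lemma then follows from $\frac n2\sigma_{n+1}^2\le\sum_{i>\lfloor n/2\rfloor}\sigma_i^2$. The left side of (5.1) vanishes for $n\ge N$, so we may assume $\Delta t\le2T/(n+1)$.

Let $k=\lfloor n/(m+1)\rfloor$. Let $Z$ be spanned by the first $\min\{k,D\}$ discrete Laplace eigenfunctions and by the vectors $u^{(j)}(iT/k)$ for $0\le j<m$ and $0\le i<k$. For $k=0$ take $Z=\{0\}$. Then $\dim Z\le n$.

Put $z=(I-R_Z)u$. For $k\ge1$, the function $z$ and its first $m-1$ derivatives vanish at the left end of each interval $[iT/k,(i+1)T/k]$. Repeated use of the Poincaré inequality on these intervals gives

$$
\|z^{(j)}\|_{L^2(0,T;V)}\le C(n+1)^{j-m},\qquad0\le j\le m.
$$

For $k=0$ this is immediate. Moreover $z(0)=0$ if $k\ge1$, and $\|z(0)\|_V\le C$ if $k=0$.

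We now use the sampling inequalities

$$
\sum_j\Delta t\,\|z(t_j)\|_V^2\le C\big(\|z\|_{L^2(0,T;V)}^2+\Delta t^2\|z'\|_{L^2(0,T;V)}^2\big),
$$

$$
\sum_j\Delta t\,\|\partial^lz^j\|_V^2\le\|z^{(l)}\|_{L^2(0,T;V)}^2,\qquad l=1,2.
$$

The first is the trace inequality on each time step. The second follows from Jensen's inequality, because $\partial^lz^j$ is an average of $z^{(l)}$ against a box or hat function. Hence the squared $V$ norms of the columns of $(I-R_Z)K_l$ sum to at most $C(n+1)^{2l-2m}$.

By (2.1), each such column $v$ satisfies $\|v\|^2\le C(n+1)^{-2/d}\|v\|_V^2$. Since $R_ZK_l$ has rank at most $n$, the Eckart–Young theorem gives (5.1). ∎

### 5.1 POD with and without Difference Quotients

**Theorem 5.2.** *For the DQ1 method in $V$,*

$$
\operatorname{err}_r\le
\begin{cases}
C\,r^{-m+1/2},&d=1,\\
C\,r^{-m+1/2}\sqrt{\log(r+1)},&d\ge2.
\end{cases}
$$

*Proof.* Take $s=0$ and put $\beta=r^{-m+1/2}$. Each of the vectors $u^1$ and $(u^k-u^j)/\sqrt{t_k-t_j}$ is the image of a unit vector under $K_1$. The operator norm of $(I-R_{W_r})K_1$ is the first neglected singular value, so Lemma 5.1 gives $|\eta|_{1/2}\le C\beta$. For $d=1$, apply Theorem 3.3.

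For general $d$, the assumption $m\ge2$ gives $\sup_t\|u'(t)\|_V\le C$. Therefore

$$
\|\eta^k-\eta^j\|^2\le C\min\{\beta^2(t_k-t_j),\,(t_k-t_j)^2\}.
$$

By (3.2),

$$
\|\phi^k\|_V^2\le C\beta^2+C\int_0^T\min\{\beta^2/t,1\}\,dt\le C\beta^2\log(r+1).\qquad∎
$$

Next we show that Theorem 4.2 is sharp. As in [4], the proof interpolates between mean square errors and time derivatives. We apply this idea to each scalar component of the error.

**Theorem 5.3.** *Standard POD in $V$ with weights $\gamma_j=\Delta t$ satisfies $\operatorname{err}_r\le C\,r^{-m+1/2+1/(2m)}$.*

*Proof.* Take $s=0$ and $\delta=Tr^{-1-1/(2m)}$. For a $V$-unit vector $x$, let $g(t)=((I-R_{W_r})u(t),x)_V$ and $g^j=g(t_j)$. Then $\|g^{(m)}\|_{L^2}\le1$, and Lemma 5.1 gives $\sum_j\Delta t\,(g^j)^2\le C\delta^{2m}$. We claim that

$$
|g^j|\le C\delta^{m-1/2},\qquad|\partial g^j|\le C\delta^{m-3/2}. \tag{5.2}
$$

If $\delta\le m\Delta t$, both bounds follow directly from the bound on the sum.

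Otherwise let $\ell=\lfloor\delta/\Delta t\rfloor\ge m$. Each time step lies in an interval $I\subset[0,T]$ consisting of $\ell$ time steps, whose length is between $\delta/2$ and $\delta$. Let $P$ be the Taylor polynomial of $g$ of degree $m-1$ at the left end of $I$. On $I$,

$$
|g-P|+\delta|g'-P'|\le C\delta^{m-1/2}.
$$

Hence the root mean square of $P$ over the $\ell+1$ grid points in $I$ is at most $C\delta^{m-1/2}$.

After rescaling $I$ to $[0,1]$, this root mean square is a norm on polynomials of degree less than $m$. It converges to the $L^2$ norm as $\ell\to\infty$, so these norms are equivalent uniformly in $\ell\ge m$. Thus $|P|+\delta|P'|\le C\delta^{m-1/2}$ on $I$, which proves (5.2).

Taking the supremum over $x$ gives (5.2) for $\|\eta^j\|_V$ and $\|\partial\eta^j\|_V$. Now (3.3) with $A=C\delta^{m-3/2}$ gives $\mathcal E\le C\delta^{m-1}$. ∎

### 5.2 A Random Data Set

Let $r\ge7$ and $n=\lfloor(r-1)/3\rfloor\ge2$. If $N\le r$, we take the span of all the snapshots, and the ROM is exact. Assume now that $N>r$.

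Split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_n$ whose sizes differ by at most one, so that $|I_i|\Delta t\le4T/n$. Let $\xi_{ji}$ be independent standard normal variables. The *random data set* consists of

$$
u^1,\qquad\sum_{j\in I_i}u^j\quad(1\le i\le n),\qquad\sum_{j=1}^{N-2}\xi_{ji}\,\partial^2u^j\quad(1\le i\le2n). \tag{5.3}
$$

The reduced space is the span of these $3n+1\le r$ vectors. They can be accumulated during the time stepping. Their definition uses no inner product, no singular value decomposition, and no knowledge of $m$.

**Lemma 5.4.** *Suppose $W$ contains $u^1$ and the $n$ block sums. Let $0\le s\le n$, and let $\beta$ be the operator norm of $(I-\Pi_W^Y)K_2$ with the norm $\|\cdot\|_Y$ on $V^h$. Then*

$$
\mathcal E(U,W)\le\frac{C\beta}{n\sqrt{1+s}}.
$$

*Proof.* For a $Y$-unit vector $x$, let $g^j=(\eta^j,x)_Y$. Then $\sum_j\Delta t\,|\partial^2g^j|^2\le\beta^2$, and $g$ has sum zero on every block.

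On the union of two adjacent blocks, $g$ cannot be strictly monotone, because the two block means are equal. So $\partial g$ takes a nonnegative and a nonpositive value there. By Cauchy–Schwarz, its oscillation on that union is at most $C\beta n^{-1/2}$. Hence $|\partial g^j|\le C\beta n^{-1/2}$ for all $j$.

Similarly, $g$ takes a nonnegative and a nonpositive value on every block, so $|g^j|\le C\beta n^{-3/2}$. In a partial sum of $g$ only the last, incomplete block contributes. Taking the supremum over $x$, we obtain

$$
\|\partial\eta^j\|_Y\le C\beta n^{-1/2},\qquad\|\eta^j\|_Y\le C\beta n^{-3/2},\qquad\Big\|\sum_{j\le k}\Delta t\,\eta^j\Big\|_Y\le C\beta n^{-5/2}.
$$

Since $s\le n$, it follows that $\|\partial\Phi^j\|_Y\le C\beta n^{-1/2}$ and $\|\Phi^j\|_Y\le C\beta n^{-3/2}$. The Poincaré inequality gives $\|v\|\le C(1+s)^{-1/2}\|v\|_Y$. Thus (3.3) applies with

$$
A=C\beta n^{-1/2}(1+s)^{-1/2},\qquad\delta=1/n,
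$$

and gives the stated bound for $\|\phi^k\|_V$. The term $\|\eta^k\|_V\le C\beta n^{-3/2}$ obeys the same bound because $1+s\le2n$. ∎

We use the following result [5, Theorem 10.6, with target rank and oversampling both equal to $n$]. Let $K$ be a real matrix with singular values $\sigma_i$, and let $\Xi$ be a standard Gaussian matrix with $2n$ columns, $n\ge2$. If $P$ is the orthogonal projection onto the range of $K\Xi$, then

$$
\mathbb E\,\|(I-P)K\|_{\mathrm{op}}\le\Big(1+\sqrt{\tfrac n{n-1}}\Big)\sigma_{n+1}+\mathrm e\Big(\frac2n\sum_{i>n}\sigma_i^2\Big)^{1/2}. \tag{5.4}
$$

In [5] both dimensions of $K$ are at least $2n$. If they are not, the left side is zero almost surely.

**Theorem 5.5.** *Let $r\ge7$.*

1. *The random data set (5.3) satisfies $\operatorname{err}_r\le C\,r^{-m}\max\{1,r^{1/2-1/d}\}$.*
2. *If the $2n$ random vectors are replaced by the first $2n$ POD modes of the second DQs in $V$, the resulting deterministic correlation method satisfies $\operatorname{err}_r\le C\,r^{-m+1/2}$.*

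*Proof.* For the first item take $s=n$, and represent $K_2$ in a $Y$-orthonormal basis of $V^h$. The space $W$ contains the range of $K_2\Xi$, where $\Xi=(\xi_{ji})$. By (5.4) and Lemma 5.1,

$$
\mathbb E\,\beta\le C(1+n^{1-2/d})^{1/2}\,n^{-m+3/2}.
$$

Lemma 5.4 gives $\mathbb E\,\mathcal E\le C(1+n^{1-2/d})^{1/2}n^{-m}$.

For the second item take $s=0$. Then $\beta\le\sigma_{2n+1}\le Cn^{-m+3/2}$, and Lemma 5.4 gives $\mathcal E\le Cn^{-m+1/2}$. ∎

*Remark 5.6.* The gain comes from the fact that the range of $K_2\Xi$ does not depend on the inner product on $V^h$. The analysis is therefore free to use $\nu(\cdot,\cdot)_V+n(\cdot,\cdot)$, which varies with $r$.

The same proof shows that computing the POD modes of the second DQs in this inner product attains the rate in item 1 deterministically. So the assumption in Theorem 4.1 that the POD space is fixed independently of $r$ cannot be removed.

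### 5.3 Optimality

Write $a_r\asymp b_r$ if $cb_r\le a_r\le Cb_r$. Theorems 4.1, 4.3, and 5.5 give the exact minimax orders.

**Corollary 5.7.** *For correlation methods in $V=H_0^1(\Omega)$, every $d\ge1$, every integer $m\ge2$, and $r\ge7$,*

$$
\inf_{\mathcal A\ \mathrm{deterministic}}\operatorname{err}_r(\mathcal A)\asymp r^{-m+1/2},
\qquad
\inf_{\mathcal A\ \mathrm{randomized}}\operatorname{err}_r(\mathcal A)\asymp r^{-m}\max\{1,r^{1/2-1/d}\}.
$$

By Theorem 5.2, DQ1 attains the deterministic order for all $m\ge2$ when $d=1$, and is within a factor $C\sqrt{\log r}$ of it otherwise. By Theorems 4.2 and 5.3, standard POD with the best data-independent weights misses it by a factor of order $r^{1/(2m)}$. By (4.3), for $d\le2$ no choice of reduced space has a better worst-case order than (5.3).

## 6 Conclusions

For the worst-case pointwise $H_0^1$ error on $\mathcal U_m$, the first snapshot and the DQs are essentially the best deterministic choice in a fixed POD space. Other data sets, weights, and selection rules gain at most a constant for $d=1$, and at most a factor of order $\sqrt{\log r}$ for $d\ge2$. The DQs give a real improvement over standard POD at every smoothness order $m\ge2$. A random data set with at most $r$ vectors improves the deterministic rate by the factor $r^{\min\{1/2,1/d\}}$, and this is the largest possible gain for correlation methods in $H_0^1$.

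We have not determined the exact logarithmic factor for DQ1 when $d\ge2$. Our lower bounds use forced solutions that depend on $r$ and are controlled in space only in $H_0^1$. They do not rank the methods for the $L^2$ error, for the unforced equation, or for classes with more spatial regularity. We have not tested the random data set numerically.
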